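\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\obs}{\mathrm{obs}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\let\geq\geqslant
\let\leq\leqslant

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Phylogenetic distances with CpG influence]{Confidence intervals for phylogenetic distances with CpG influence: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Falconnet's theorem on estimators of elapsed times and divergence times in the Jukes-Cantor model with CpG influence. The key point is that the probability of reading a given nucleotide at the same site of two sequences has a negative time derivative. We prove this without solving the dynamics and without computing any stationary frequency. For elapsed times, we use a birth and death chain with three states. For divergence times, we observe that the derivative is minus a sum of squares. This also settles the conjecture on which one of the four original confidence intervals rested.
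\end{abstract}

\maketitle

\section*{Introduction}

Distance methods in phylogeny convert the similarity of two aligned DNA sequences into a time. This conversion is harder when substitution rates depend on neighbouring sites, as they do in CpG dinucleotides, because a single site is then no longer a Markov chain. B\'erard, Gou\'er\'e and Piau \cite{BGP} identified a class of such models in which the dependence has finite range. For the simplest of them, the Jukes-Cantor model with CpG influence, Falconnet \cite{Fal} constructed time estimators with asymptotic confidence intervals. Later work on dependent sites includes the estimation of substitution rates, see \cite{BG}, and posterior bounds on divergence times, see \cite{MS}. We know of no proof of Falconnet's theorem other than the original one.

The estimators invert four functions of time, denoted by $(C,C)$, $(A,A)$, $[C,C]$ and $[A,A]$, and the main task is to show that their derivatives are negative. In \cite{Fal}, the first two are computed from the stationary frequencies and the exponential of a $4\times4$ matrix. Monotonicity then follows from the signs of six coefficients, four of which involve $\sqrt{4+2r+r^2}$, where $r$ is the CpG rate. The third function is handled by a reversibility argument. The monotonicity of the fourth is left as a conjecture.

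Our aim is to replace all this by two short arguments, one for $(C,C)$ and $(A,A)$, the other for $[C,C]$ and $[A,A]$. They need no diagonalization, no value of a stationary frequency and no reversibility. We keep the statistical scheme of \cite{Fal}, namely a central limit theorem followed by the delta method and Slutsky's lemma. This scheme requires a positive limiting variance, a point which is not checked in \cite{Fal} and which we prove.

Section~\ref{s:model} presents the model. Section~\ref{s:main} states the theorem and ends with a plan of its proof.

\section{The model with CpG influence}\label{s:model}

\subsection{Description of the dynamics}

Sequences are elements of $\{A,T,C,G\}^{\Z}$, and $r\geq0$ is a known parameter. In the JC+CpG model, each letter turns into each of the three others at rate $1$. In addition, each dinucleotide $CG$ turns into $TG$ at rate $r$ and into $CA$ at rate $r$. These rates define a Markov process $X$ with a unique stationary distribution, see \cite{BGP}.

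We realize $X$ by the usual graphical construction. The sites $i$ carry i.i.d.\ marked Poisson processes $\xi_i$ on $\R$, called clocks, with two types of rings.
\begin{itemize}
\item A \emph{reset}, at rate $4$, writes at site $i$ an independent uniform letter.
\item A \emph{test}, at rate $r$, changes the letter at site $i$ from $C$ to $T$ if its right neighbour is $G$, and from $G$ to $A$ if its left neighbour is $C$. Otherwise it does nothing.
\end{itemize}
On a bounded time interval, the sites whose clock does not ring cut $\Z$ into finite pieces, so these rules determine the evolution. We work at stationarity. Hence we may take $X(s)$ to be defined for every real $s$, with the past up to any given time independent of the later rings.

A second lineage $\widetilde X$ coincides with $X$ up to time $0$ and then follows an independent copy $\widetilde\xi$ of the clocks. We treat two settings at once. In each, a pair of sequences $(U,V)$ is separated by $b$ branches of length $t$:
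\[
\begin{array}{lll}
\text{elapsed time:} & (U,V)=(X(0),X(t)), & b=1;\\[2pt]
\text{divergence time:} & (U,V)=(\widetilde X(t),X(t)), & b=2.
\end{array}
\]

\subsection{Basic properties}

Let $\bar C=\{A,T,G\}$ and $Y=\{C,T\}$. The \emph{code} of a dinucleotide is its class in $\{C,\bar C\}\times\{A,G,Y\}$, as in \cite[section~6]{Fal}. Let $D_i(s)$ be the code of $X_i(s)X_{i+1}(s)$, and let $\zeta_i=(\xi_i,\widetilde\xi_i)$. The next lemma is essentially due to \cite{BGP}. We include its proof for completeness.

\begin{lemm}\label{l:code}
The process $D_0$ is an irreducible Markov chain driven by $\xi_0$ and $\xi_1$. In each setting, $(U_i,V_i)$ is a function of $(\zeta_{i-1},\zeta_i,\zeta_{i+1})$, and this function does not depend on $i$.
\end{lemm}

\begin{proof}
A test at $i$ consults site $i-1$ only to change $G$ into $A$, and both are coded $\bar C$. A test at $i+1$ consults site $i+2$ only to change $C$ into $T$, and both are coded $Y$. Thus the value of $D_i$ after a ring depends only on this ring and on the previous value of $D_i$.

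Suppose that two consecutive rings of $\xi_i\cup\xi_{i+1}$ are a reset at $i$ and a reset at $i+1$. They can give $D_i$ any value, which proves irreducibility, and they erase its previous value. Almost surely, such a pair occurs before any given time $s$, so $D_i(s)$ is a function of $(\xi_i,\xi_{i+1})$. Finally, $D_{i-1}(s)$ and $D_i(s)$ determine $X_i(s)$. The same applies to $\widetilde X$.
\end{proof}

Let $L$ be the generator of $D_0$, let $P_t=\ee^{tL}$, and let $\pi$ be the law of $D_0(0)$, which is stationary and charges all six codes. On the set of codes, let $c$ be the indicator that the first letter is $C$, and let $g$ and $a$ be the indicators that the second letter is $G$ and $A$ respectively. The rates give
\begin{equation}\label{e:gen}
Lc=1-4c-rcg,\qquad Lg=1-4g-rcg,\qquad La=1-4a+rcg.
\end{equation}

\subsection{Notations}

Let $w$ and $w'$ be words of the same length, in which $*$ stands for an arbitrary letter. In the elapsed time setting, $(w,w')(t)$ is the probability that $w$ and $w'$ start at site $i$ in $U$ and $V$ respectively, and $(w,w')_\obs$ is the proportion of sites $1\leq i\leq N$ where this happens. In the divergence time setting, we write $[w,w'](t)$ and $[w,w']_\obs$. Words which overlap the end of the sample may be counted or not, since they contribute $O(1/N)$. The stationary probability of a letter $x$ is $(x)_*$, and its proportion among the $N$ observed sites of either sequence is $(x)_\obs$.

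From now on $x\in\{A,C\}$. We set $f=c$ if $x=C$ and $f=a$ if $x=A$. Since the two lineages are independent given $X(0)$,
\begin{equation}\label{e:semi}
(x,x)(t)=\pi(f\,P_tf),\qquad [x,x](t)=\pi\big((P_tf)^2\big).
\end{equation}

\section{Statement of the results}\label{s:main}

The following statistics are those of \cite{Fal}.

\begin{defi}
The estimators $T_x$ and $\widetilde T_x$ are the solutions $s\geq0$ of $(x,x)(s)=(x,x)_\obs$ and of $[x,x](s)=[x,x]_\obs$ respectively. Set
\begin{align*}
\kappa^C_\obs&=4(C,C)_\obs+r(C{*},CG)_\obs-(C)_\obs,\\
\kappa^A_\obs&=4(A,A)_\obs-r({*}A,CG)_\obs-(A)_\obs,\\
\nu^x_\obs&=(x,x)_\obs-5(x,x)_\obs^2+2(xx,xx)_\obs+2(x{*}x,x{*}x)_\obs.
\end{align*}
The quantities $\widetilde\kappa^x_\obs$ and $\widetilde\nu^x_\obs$ are $2\kappa^x_\obs$ and $\nu^x_\obs$ evaluated on the two present sequences, that is, with square brackets.
\end{defi}

\begin{theo}\label{t:main}
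Consider the stationary JC+CpG model, and let $t>0$ and $x\in\{A,C\}$. Almost surely, for $N$ large enough, $T_x$ and $\widetilde T_x$ exist and are unique, and $\kappa^x_\obs$, $\nu^x_\obs$, $\widetilde\kappa^x_\obs$ and $\widetilde\nu^x_\obs$ are positive. As $N\to\infty$, both estimators converge almost surely to $t$, and the laws of
\[
\kappa^x_\obs\sqrt{N/\nu^x_\obs}\,(T_x-t)
\quad\text{and}\quad
\widetilde\kappa^x_\obs\sqrt{N/\widetilde\nu^x_\obs}\,(\widetilde T_x-t)
\]
converge to the standard normal law. Consequently, if $z(\varepsilon)$ is the quantile of order $1-\varepsilon/2$ of this law, each of the intervals with endpoints
\[
T_x\pm\frac{z(\varepsilon)}{\kappa^x_\obs}\sqrt{\frac{\nu^x_\obs}{N}}
\qquad\text{and}\qquad
\widetilde T_x\pm\frac{z(\varepsilon)}{\widetilde\kappa^x_\obs}\sqrt{\frac{\widetilde\nu^x_\obs}{N}}
\]
contains $t$ with probability tending to $1-\varepsilon$.
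\end{theo}

The statistics may be given any value where they are undefined. Theorem~\ref{t:main} contains \cite[theorem~2.4]{Fal}. The condition $t>0$ is implicit there, since a nonnegative estimator cannot be asymptotically normal around $0$. The heart of the proof is the following fact.

\begin{prop}\label{p:mono}
For $x\in\{A,C\}$ and $t\geq0$, one has $(x,x)'(t)<0$ and $[x,x]'(t)<0$.
\end{prop}

Since $P_tf\to(x)_*$ as $t\to\infty$, the four functions are therefore diffeomorphisms from $[0,\infty)$ onto $((x)_*^2,(x)_*]$. For $[A,A]$, this is conjecture~6.4 of \cite{Fal}, on which the interval around $\widetilde T_A$ depends in that paper.

Section~\ref{s:clt} gives limit theorems for the observed frequencies. Section~\ref{s:proof} combines them with proposition~\ref{p:mono} to prove theorem~\ref{t:main}. The two halves of the proposition are proved in sections~\ref{s:elapsed} and~\ref{s:div}, which rely on section~\ref{s:model} only. The appendix, which the proof does not use, discusses the proposition in more general models.

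\section{Limit theorems for the observed frequencies}\label{s:clt}

Fix $t>0$ and one of the two settings, and let $F$ be the corresponding function $(x,x)$ or $[x,x]$. Let
\[
K_i=\1\{U_i=V_i=x\},\qquad F_\obs=\frac1N\sum_{i=1}^NK_i.
\]
A stationary sequence $(K_i)$ is called $m$-dependent if $(K_i)_{i\leq0}$ and $(K_i)_{i>m}$ are independent. By lemma~\ref{l:code}, our sequence is stationary and $2$-dependent, with mean $F(t)$.

\subsection{The limiting variance}

Covariances vanish beyond distance $2$, so $N\var(F_\obs)$ converges to
\begin{equation}\label{e:var}
\sigma^2=\sum_{|j|\leq2}\cov(K_0,K_j)=F(t)-5F(t)^2+2\E(K_0K_1)+2\E(K_0K_2).
\end{equation}
Such a limit can be zero for a nonconstant $2$-dependent sequence, see \cite{Jan} for a general criterion. Here a standard conditioning device excludes this.

\begin{lemm}\label{l:var}
One has $\sigma^2>0$.
\end{lemm}

\begin{proof}
Call site $i$ \emph{fresh} if $\xi_{i-1}\cup\xi_i\cup\xi_{i+1}$ rings during $(0,t]$ and its last ring in this interval is a reset at $i$. This has a probability $p>0$. Hide the letter of this last reset at every fresh site. Let $\mathcal G$ be generated by $X(0)$, by $U$, by the times and types of the rings of $\xi$ in $(0,t]$, and by those of their letters which are not hidden.

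The pair $(X(0),U)$ is independent of these rings, and freshness depends only on times and types. Hence, given $\mathcal G$, the hidden letters are independent and uniform. No test consults or changes a hidden letter up to time $t$. Thus $V_i$ is the hidden letter if $i$ is fresh, and is $\mathcal G$-measurable otherwise. It follows that
\[
N\var(F_\obs)\geq N\,\E\var(F_\obs\mid\mathcal G)
=\frac1N\sum_{i=1}^N\frac3{16}\,\Prob(i\text{ is fresh},\ U_i=x)=\frac{3p}{16}(x)_*.\qedhere
\]
\end{proof}

\subsection{Law of large numbers and central limit theorem}

Each observed frequency of section~\ref{s:main} is an average of indicators which depend on at most five consecutive $\zeta_j$. These indicators are i.i.d.\ along each residue class modulo $5$. Hence each observed frequency converges almost surely to the corresponding probability.

The theorem of Hoeffding and Robbins \cite{HR} states that, for a bounded, stationary and $m$-dependent sequence $(K_i)$, the law of $N^{-1/2}\sum_{i=1}^N(K_i-\E K_i)$ converges to the centered normal law with variance $\sum_{|j|\leq m}\cov(K_0,K_j)$. In our case,
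\begin{equation}\label{e:clt}
\sqrt N\,(F_\obs-F(t))\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in distribution}.
\end{equation}

\section{Proof of theorem~\ref{t:main}}\label{s:proof}

Write $\widehat t$, $\kappa$ and $\nu$ for the estimator and the two observed quantities of the chosen setting. By proposition~\ref{p:mono}, $F$ has a continuously differentiable inverse, and $F(t)$ is interior to the range of $F$ because $t>0$. Almost surely $F_\obs\to F(t)$, so $\widehat t=F^{-1}(F_\obs)$ is defined for large $N$ and converges to $t$. By \eqref{e:clt} and the delta method,
\[
\sqrt N\,(\widehat t-t)\longrightarrow\mathcal N\big(0,\sigma^2/F'(t)^2\big)\quad\text{in distribution}.
\]

Differentiating \eqref{e:semi} gives $(x,x)'(t)=\pi(f\,P_tLf)$ and $[x,x]'(t)=2\pi(P_tf\,P_tLf)$. In both settings, this reads
\[
F'(t)=b\,\E\big(f(U)\,(Lf)(V)\big),
\]
where functions are evaluated at the code of sites $0$ and $1$. By \eqref{e:gen}, $-F'(t)/b$ equals
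\[
4(C,C)(t)+r(C{*},CG)(t)-(C)_*
\quad\text{or}\quad
4(A,A)(t)-r({*}A,CG)(t)-(A)_*,
\]
according to the value of $x$, with square brackets when $b=2$. The law of large numbers now shows that $\kappa\to-F'(t)>0$ almost surely. With \eqref{e:var} and lemma~\ref{l:var}, it also shows that $\nu\to\sigma^2>0$ almost surely. By Slutsky's lemma, $\kappa\sqrt{N/\nu}\,(\widehat t-t)$ converges in distribution to $\mathcal N(0,1)$. The confidence intervals follow.\qed

\section{Monotonicity of $(C,C)(t)$ and $(A,A)(t)$}\label{s:elapsed}

By \eqref{e:semi}, it suffices to show that $t\mapsto P_tf(y)$ has a negative derivative for each code $y$ such that $f(y)=1$.

Let $n=c+g$. By \eqref{e:gen}, $L$ multiplies each of the functions $c-g$ and $2a+n-1$ by $-4$, because the terms in $r$ cancel. Therefore
\begin{equation}\label{e:red}
2P_tc=P_tn+(c-g)\,\ee^{-4t},\qquad 2P_ta=1-P_tn+(2a+n-1)\,\ee^{-4t}.
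\end{equation}
Each of $c$ and $g$ jumps from $0$ to $1$ at rate $1$. It jumps back at rate $3$, or at rate $3+r$ when $c=g=1$. Hence $n$ is a birth and death chain on $\{0,1,2\}$, with rates
\[
0\xrightarrow{\ 2\ }1\xrightarrow{\ 1\ }2,\qquad 2\xrightarrow{\ 6+2r\ }1\xrightarrow{\ 3\ }0.
\]
Let $m_k(t)$ be its mean at time $t$ when it starts from $k$. We use the classical idea that the increments of a birth and death semigroup evolve by a Feynman-Kac semigroup, see for instance \cite{CJ}.

\begin{lemm}\label{l:bd}
For every $t\geq0$, one has $m_0'(t)>0$, $|m_1'(t)|\leq3\ee^{-4t}$ and $m_2'(t)<0$.
\end{lemm}

\begin{proof}
With $d_k=m_k-m_{k-1}$, the backward equations are
\begin{equation}\label{e:back}
m_0'=2d_1,\qquad m_1'=d_2-3d_1,\qquad m_2'=-(6+2r)d_2.
\end{equation}
By subtraction, the functions $q_k(t)=\ee^{4t}d_k(t)$ satisfy
\[
q_1'=q_2-q_1,\qquad q_2'=3(q_1-q_2)-2rq_2,\qquad q_1(0)=q_2(0)=1.
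\]
Thus $q_k(t)$ is the probability of survival up to time $t$, starting from $k$, of a chain which jumps from $1$ to $2$ at rate $1$, from $2$ to $1$ at rate $3$, and is killed at rate $2r$ in state $2$. Hence $0<d_k(t)\leq\ee^{-4t}$, and \eqref{e:back} gives the result.
\end{proof}

Formulas \eqref{e:red} and lemma~\ref{l:bd} now settle every case:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|l|l}
x & y & 2P_tf(y) & \text{derivative}\\ \hline
C & CG & m_2(t) & <0\\
C & CA\text{ or }CY & m_1(t)+\ee^{-4t} & \leq-\ee^{-4t}\\
A & CA & 1-m_1(t)+2\ee^{-4t} & \leq-5\ee^{-4t}\\
A & \bar CA & 1-m_0(t)+\ee^{-4t} & \leq-4\ee^{-4t}
\end{array}
\]
This proves the first half of proposition~\ref{p:mono}.

\section{Monotonicity of $[C,C](t)$ and $[A,A](t)$}\label{s:div}

By \eqref{e:semi}, $[x,x](t)$ is the squared norm of $u=P_tf$ in $\ell^2(\pi)$. We apply the usual Dirichlet form computation, see \cite{SC}, which does not require reversibility. Stationarity gives $\pi(L(u^2))=0$, hence
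\[
[x,x]'(t)=\pi\big(2u\,Lu-L(u^2)\big)=-\sum_{y\neq y'}\pi(y)L(y,y')\big(u(y')-u(y)\big)^2.
\]
Since the chain is irreducible, the sum vanishes only if $u$ is constant. In that case $f=\ee^{-tL}u$ would be constant, which it is not. This completes the proof of proposition~\ref{p:mono}, and that of theorem~\ref{t:main}.

\appendix

\section{Monotonicity in RN models with YpR influence}

Conjecture~3.4 of \cite{Fal} extends proposition~\ref{p:mono} to the RN+YpR models of \cite{BGP}. In these models, dinucleotides coded in $\{R,T,C\}\times\{Y,G,A\}$, where $R=\{A,G\}$, form a Markov chain with nine states, see \cite{BGP} and \cite[appendix~C]{Fal}. When all substitutions have positive rates, this chain is irreducible and section~\ref{s:div} applies unchanged. So the conjecture holds for $[x,x]$.

It fails for $(C,C)$, which explains why section~\ref{s:elapsed} has to use the specific rates. Add to the Jukes-Cantor model the four substitutions
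\[
CG\to CA\to TA\to TG\to CG,
\]
each at rate $\rho$. The generator on the nine codes is $L_0+\rho L_1$, where $L_0$ is the Jukes-Cantor part and $L_1$ runs through this cycle at rate $1$ and leaves the other codes fixed. The law $\pi$ of the code of two independent uniform letters is stationary for both $L_0$ and $L_1$. It gives mass $1/8$ to $CY$ and $1/16$ to each code of the cycle. If $M$ is a Poisson variable with mean $s$, taken modulo $4$, then
\begin{align*}
\lim_{\rho\to\infty}(C,C)(s/\rho)=\pi(c\,\ee^{sL_1}c)
&=\frac18+\frac{\Prob(M\in\{0,1\})+\Prob(M\in\{0,3\})}{16}\\
&=\frac{3+\ee^{-s}\cos s}{16}.
\end{align*}
This limit is not monotone in $s$, so $(C,C)$ is not monotone when $\rho$ is large.

\end{document}
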